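# Rosenblatt's first theorem with an asymptotically optimal number of hidden neurons

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rosenblatt's first theorem says that an elementary perceptron can separate any two disjoint sets of binary images on $n$ pixels. Its proof uses up to $2^n$ hidden neurons. We show that the number required in the worst case is $(1+o(1))2^n/n^2$. More generally, on every dense training set and for every labelling, one hidden neuron per $n^2$ bits of label entropy is enough, which matches the counting bound. The same asymptotics holds for ReLU neurons. The proof minimizes a probit loss over combinations of hyperplane sections of the cube. It also extends Odlyzko's theorem on spans of random sign vectors to exponentially sparse distributions, by means of the reverse Minkowski theorem.

## 1. Introduction

An elementary perceptron [1] has a retina of $n$ pixels, one hidden layer of linear threshold neurons ($A$-elements), and a threshold output ($R$-element). Rosenblatt gave each binary image its own $A$-element, which fires on that image alone. The $R$-element can then assign any class to any image, so $2^n$ hidden neurons always suffice.

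Kirdin, Sidorov and Zolotykh [2] applied this construction to a travel maze problem and compared it with a much smaller deep network. They observed that Rosenblatt's theorem leaves open how to choose the $A$-elements economically. We solve this problem asymptotically, in the generality of Rosenblatt's theorem itself.

Counting shows that some classifications need $(1-o(1))2^n/n^2$ hidden neurons (see [3]). Covering the cube by Hamming spheres of radius one gives the upper bound $O(2^n/n)$, and we know of no better published bound. The same gap appears in the work of Aaronson et al. [4] on Füredi's problem of covering a subset of the cube exactly by hyperplanes. For unrestricted depth the answer has long been known: after the work of Nechiporuk [5], Lupanov [6] proved that it is $(2+o(1))\sqrt{2^n/n}$ threshold neurons.

In this note we prove the corresponding result for one hidden layer.

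**Theorem 1.1.** *The least number of $A$-elements with which an elementary perceptron can separate every two disjoint sets of binary images on $n$ pixels is $(1+o(1))2^n/n^2$.*

A hyperplane is fixed by $n$ images, that is, by $n^2$ bits. To waste none of them, a typical neuron must pass through almost $n$ images in general position and settle almost $n^2$ labels. For random labels, general position follows from Odlyzko's theorem [7]. For arbitrary labels, the usable images form an exponentially sparse set that we do not control. We show that this set is pseudorandom once the network is optimal (Section 6), and that pseudorandomness implies general position (Section 5).

## 2. Formal problem statement

Images are points of $Q_n=\{-1,1\}^n$. We write $[\,\cdot\,]$ for an indicator and $\log$ for the binary logarithm. Expectations over a cube are uniform unless stated otherwise.

A network with $m$ hidden neurons computes
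$$F(x)=c_0+\sum_{i=1}^m c_i\,h(\langle w_i,x\rangle+b_i)$$
with arbitrary real parameters. Here $h(t)=[t>0]$ for a perceptron and $h(t)=t_+=\max(t,0)$ for a ReLU network. The function $F$ *separates* disjoint sets $X_+,X_-\subset Q_n$ if $F>0$ on $X_+$ and $F<0$ on $X_-$. Put
$$X=X_+\cup X_-,\qquad I=\log\binom{|X|}{|X_+|}\le 2^n .$$
The task is to separate the two sets with as few hidden neurons as possible.

Recall the counting bound. A $d$-dimensional space of functions on $Q_n$ produces at most $\sum_{i\le d}\binom{2^n}{i}$ sets $\{F>0\}$. For large $n$, a neuron therefore has at most $2^{n^2}$ possible sets on which it is active. Once these sets are fixed, $F$ ranges over a space of dimension at most $m(n+1)+1$. So for $m\le 2^n/n^2$ the networks produce at most $2^{mn^2+o(2^n)}$ sets $\{F>0\}$. This gives the following.

**Theorem 2.1.** *Fix $X\subset Q_n$ and the size of $X_+$. For either activation, all but a fraction $2^{-n}$ of the choices of $X_+\subset X$ require at least $(I-o(2^n))/n^2$ hidden neurons.*

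## 3. Neural network for a combination of flats

A *flat* is the intersection of the cube with an affine subspace. A *simplex* is a family of cube points that is affinely independent and whose affine hull contains no other cube point. Products of flats are flats, and subfamilies of a simplex are simplices. Every flat is the zero set of one integer-valued affine function $\ell$: combine its integer equations with rapidly growing coefficients.

The usual network for the indicator of a flat has two neurons. We can afford only one.

Write $x=(u,v)$ with $u\in Q_k$, and let $H=\{u_0\}\times\{v:\ell(v)=0\}$. The Hamming distance $d(u)$ from $u$ to $u_0$ is affine in $u$. For $z=(k+1)\ell(v)-d(u)+\frac12$ we have
$$[z>0]=1_H+[\ell(v)\ge1],\qquad z_+=\tfrac12\,1_H+z\,[\ell(v)\ge 1].$$

In a linear combination of threshold neurons of this kind, the unwanted terms add up to a function of $v$ alone. Rosenblatt's construction cancels it with $2^{n-k}$ neurons.

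For ReLU neurons the unwanted terms add up to a function that is affine in $u$ for each $v$. Let $g(u)$ be affine, let $T>\max|g|$, and let $d'$ be the Hamming distance from $v$ to $v_0$. Then
$$g(u)[v=v_0]=(g(u)+T-2Td')_+-(T-2Td')_+ .$$
So two neurons for each $v_0$ suffice. We have proved:

**Theorem 3.1.** *A linear combination of indicators of $m$ flats, on each of which the first $k$ coordinates are constant, is computed with at most $m+2^{n-k+1}$ hidden neurons, for either activation.*

**Example.** For $k=1$ and $H=\{u=1,\ v_1=v_2\}$, the construction gives $[v_1-v_2+u/2>0]=1_H+[v_1>v_2]$.

## 4. Flats in dense sets

**Lemma 4.1.** *For every $\delta>0$ there is $\gamma=\gamma(\delta)\in(0,1)$ such that the following holds for large $p$. Let $y_1,\dots,y_t$, with $t\le p$, be random points of $Q_p$. Suppose that for every $i$ and every $z\in\{0,\pm1\}^p$, conditionally on the other points,*
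$$\Pr\big(\langle y_i,z\rangle\ge p/4\big)\le2^{-\delta p}.\tag{1}$$
*Then, with probability at least $1-2^{-\delta p/2}$, every subfamily of at most $\gamma p$ points is a simplex.*

*Proof.* Let $y_1,\dots,y_k$ be a minimal subfamily that is not a simplex. We show that some member $y_i$ satisfies $\langle y_i,z\rangle\ge p/4$ for a vector $z$ in a short list determined by the other members.

If the subfamily is affinely dependent, then by minimality two members coincide, and we take $z$ to be one of them. Otherwise there is another cube point $y^*=\sum\lambda_iy_i$ with $\sum\lambda_i=1$, and all $\lambda_i\neq0$ by minimality.

Suppose that some $|\lambda_i|\ne1$. The coefficients are determined by the restrictions of $y_1,\dots,y_k,y^*$ to suitable $k-1$ coordinates. Given the members other than $y_i$, this leaves at most $\binom p{k-1}4^k$ coefficient vectors. Each of them determines $y_i$, because two numbers $w\pm\lambda_i$ cannot both be $\pm1$. So $y_i$ itself lies in a list of that size.

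Suppose now that all $\lambda_i=\pm1$, so that $k\ge3$. The vector $w=\sum_{i\ge2}\lambda_iy_i=y^*-\lambda_1y_1$ has entries $0,\pm2$. If at least $p/4$ of them are nonzero, then $z=-\lambda_1w/2$ works for $y_1$. Otherwise $z=-\lambda_2\operatorname{sgn}\sum_{i\ge3}\lambda_iy_i$ agrees with $y_2$ in at least $3p/4$ places, and so works for $y_2$.

In total we use (1) at most
$$\sum_{k\le\gamma p}\binom pk k\Big(\binom p{k-1}4^k+2^k+k\Big)$$
times. This is at most $2^{\delta p/2}$ for small $\gamma$. ∎

For uniform points the probability in (1) is at most $e^{-p/32}<2^{-p/25}$. Put $\gamma_0=\gamma(1/25)$.

**Lemma 4.2.** *For fixed $\beta>0$, every set of at least $2^{\beta p}$ points of $Q_p$ contains a simplex of size $\Omega(p)$.*

*Proof.* By the Sauer–Shelah lemma [8], the set realizes all sign patterns on some set $T$ of $\Omega(p)$ coordinates. For $i\in T$, choose a point $y_i$ whose only positive coordinate in $T$ is the $i$th. The $i$th coordinate of an affine combination $\sum\lambda_jy_j$ is $2\lambda_i-1$. So the points are affinely independent, and a combination lies in the cube only if all $\lambda_i\in\{0,1\}$. ∎

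The next proof is the argument of Kővári, Sós and Turán [9].

**Lemma 4.3.** *There is an absolute $c>0$ such that the following holds for large $a$, for $b\in\{a,a+1\}$ and for $0<\alpha\le1/2$. Every $G\subset Q_a\times Q_b$ of density at least $\alpha$ contains a product $U\times V$ of simplices with $|U|=\lfloor ca/\log(1/\alpha)\rfloor$ and $|V|\ge ca$.*

*Proof.* Take $c\le\min(\gamma_0,1/100)$, and choose the points of $U$ independently and uniformly. By Jensen's inequality, the set $\{v:U\times\{v\}\subset G\}$ has expected density at least $\alpha^{|U|}\ge2^{-a/100}$. By Lemma 4.1, $U$ fails to be a simplex with probability at most $2^{-a/50}$. So for some simplex $U$ this set has at least $2^{b/2}$ points. Apply Lemma 4.2 and decrease $c$ if necessary. ∎

Now remove such products from a subset of $Q_n$ one at a time. While its density lies in $(2^{-j-1},2^{-j}]$, with $1\le j\le3\log n$, each removed flat has $\Omega(n^2/j)$ points. Treat the last $O(2^n/n^3)$ points as single-point flats. Summing over $j$ gives:

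**Theorem 4.4.** *A subset of $Q_n$ of density at most $\alpha\le1/2$ is a disjoint union of at most $(C_0\,\alpha\log(1/\alpha)+o(1))2^n/n^2$ flats, where $C_0$ is an absolute constant.*

We will use this bound to correct a small proportion of errors.

## 5. Flats in pseudorandom sets

Fix $\varepsilon\in(0,1/4)$. For a probability distribution $\nu$ on $Q_p$, put
$$K(y,y')=\prod_{j=1}^p(1+\varepsilon y_jy'_j),\qquad \mathcal E(\nu)=\sum_{y,y'}\nu(y)\nu(y')K(y,y').$$
The uniform distribution has $\mathcal E=1$. We assume that $\mathcal E(\nu)\le2^{\delta p}$, with $\delta=\delta(\varepsilon)$ small, and show that almost $p$ samples from $\nu$ form a simplex. Throughout, $p$ is large.

### 5.1. Caps and subspaces

Draw $y$ from $\nu$, and multiply its coordinates by independent signs of mean $\sqrt\varepsilon$. The resulting point $\tilde y$ has a density of squared $L^2$ norm $\mathcal E(\nu)$. By the Cauchy–Schwarz inequality,
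$$\Pr(\tilde y\in S)\le\sqrt{\mathcal E(\nu)\,|S|\,2^{-p}}\qquad(S\subset Q_p).\tag{2}$$

Let $z\in\{0,\pm1\}^p$. If $\langle y,z\rangle\ge p/4$, then $\langle\tilde y,z\rangle\ge\sqrt\varepsilon\,p/8$ with probability at least $1/2$. The latter condition defines a set of density at most $e^{-\varepsilon p/128}$.

Next, let $V$ be an affine subspace of dimension at most $(1-\varepsilon)p$. Let $P$ be an orthogonal projection of rank $d=\lfloor\varepsilon p/2\rfloor$ that vanishes on $V$. If $\operatorname{dist}(y,V)\le\sqrt{d/2}$, then
$$\mathbb E\big(|P\tilde y|^2\,\big|\,y\big)=\varepsilon|Py|^2+(1-\varepsilon)d\le(1-\varepsilon/2)d .$$
By Markov's inequality, $|P\tilde y|^2\le(1-\varepsilon/4)d$ with probability at least $\varepsilon/4$. The Hanson–Wright inequality [10] states that $\Pr(||Px|^2-d|\ge s)\le2e^{-c\min(s^2/d,\,s)}$ for uniform $x$. So this condition defines a set of density at most $2e^{-c'\varepsilon^2d}$.

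For small $\delta$, inequality (2) now gives $\delta_1=\delta_1(\varepsilon)>0$ such that, for all such $z$ and $V$,
$$\nu\{\langle y,z\rangle\ge p/4\}\le2^{-\delta_1p},\qquad \nu\{\operatorname{dist}(y,V)\le\sqrt{d/2}\}\le2^{-\delta_1p}.\tag{3}$$

### 5.2. Cube points in a lattice

The determinant of a lattice is its covolume in its own span. The zero lattice has determinant $1$, and every sublattice of $\mathbb Z^p$ has determinant at least $1$.

We use the reverse Minkowski theorem of Regev and Stephens-Davidowitz [11]. *If every sublattice of a lattice $N$ of rank $k\ge1$ has determinant at least $1$, then $\sum_{x\in N}e^{-\pi\tau^2|x|^2}\le3/2$, where $\tau=10(\log k+2)$.*

Put $\Delta=\ln^2p$.

**Lemma 5.1.** *Let $M\subset\mathbb Z^p$ be a lattice of rank $k$ that contains $k$ linearly independent vectors of length at most $R$. There is $r\le k$ such that $\det M\le\Delta^rR^{k-r}$ and $M\cap Q_p$ is covered by $e^{O(p/\ln^2p)}$ affine subspaces of dimension $r$.*

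*Proof.* Choose a sublattice $M'\subset M$ that minimizes $\det M'/\Delta^{\operatorname{rank}M'}$, and let $r$ be its rank. Then $\det M'\le\Delta^r$ and $M'=M\cap\operatorname{span}M'$. Let $N$ be the projection of $M$ onto the orthogonal complement of $M'$. We have $\det M=\det M'\det N$ and $\det N\le R^{k-r}$.

A sublattice $N'\subset N$ has a preimage in $M$ of determinant $\det M'\det N'$. By minimality, $\det N'\ge\Delta^{\operatorname{rank}N'}$. The reverse Minkowski theorem, applied to $N/\Delta$, shows that $N$ has $e^{O(p/\ln^2p)}$ points of length at most $\sqrt p$. These include the projections of all points of $M\cap Q_p$. ∎

### 5.3. The span of the samples

Draw $t'=\lfloor(1-2\varepsilon)p\rfloor$ independent samples $y_i$ from $\nu$, and put $\Lambda_i=\mathbb Z^p\cap\operatorname{span}(y_1,\dots,y_i)$. By (3), with probability $1-o(1)$ each sample is at distance more than $\sqrt{d/2}$ from the span of the previous ones. In that case let $g_i$ be the index of $\Lambda_{i-1}+\mathbb Zy_i$ in $\Lambda_i$. Then
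$$y_i\in\Lambda_{i-1}+g_i\mathbb Z^p,\qquad \det\Lambda_i\ge\det\Lambda_{i-1}\cdot\sqrt{d/2}\,/g_i .\tag{4}$$

We claim that with probability $1-o(1)$ all $g_i<\Delta^{1/\varepsilon}$. Condition on $\Lambda=\Lambda_{i-1}$, which has rank $k<t'$ and determinant at most $p^{k/2}$.

*Large $g$.* Consider the cube points that lie in $\Lambda+g\mathbb Z^p$ for some $g\ge p^{1/\varepsilon}$. Suppose that $m=\lceil\varepsilon p\rceil$ of them are linearly independent modulo $\operatorname{span}\Lambda$. Write them as $\lambda_j+g^{(j)}w_j$, with $\lambda_j\in\Lambda$ and $w_j\in\mathbb Z^p$. Then $\Lambda+\sum\mathbb Zw_j$ has determinant at most
$$p^{k/2}\big(\sqrt p/p^{1/\varepsilon}\big)^m<1,$$
which is impossible. So all these points lie in a subspace of dimension at most $(1-\varepsilon)p$. By (3), their total mass is at most $2^{-\delta_1p}$.

*Intermediate $g$.* Let $\Delta^{1/\varepsilon}\le g<p^{1/\varepsilon}$. The lattice $M=\Lambda+g\mathbb Z^p$ has determinant $g^{p-k}\ge g^{2\varepsilon p}$. Lemma 5.1, with $R=g$, gives
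$$g^{2\varepsilon p}\le\Delta^rg^{p-r}\le g^{\varepsilon p+p-r},$$
so $r\le(1-\varepsilon)p$. By (3), $\nu(M)\le2^{-\delta_1p+o(p)}$.

A union bound over $i$ and over the polynomially many intermediate $g$ proves the claim.

By (4), $\det\Lambda_{t'}\ge(\sqrt{d/2}/\Delta^{1/\varepsilon})^{t'}$. Apply Lemma 5.1 to $\Lambda_{t'}$ with $R=\sqrt p$. It gives
$$(\sqrt p/\Delta)^r\le\big(O(\Delta^{1/\varepsilon})\big)^p,$$
so $r=o(p)$. An affine subspace of dimension $r$ contains at most $2^r$ cube points. Therefore the span of the samples contains only $2^{o(p)}$ cube points.

### 5.4. Removing the remaining points

By (3) and Lemma 4.1, with probability $1-o(1)$ every subfamily of at most $\gamma p$ samples is a simplex, where $\gamma=\gamma(\delta_1)$. Every further cube point in the affine hull of the samples then has a unique representation, and it involves more than $\gamma p$ samples.

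Keep a uniformly random subfamily of $t=\lfloor(1-3\varepsilon)p\rfloor$ samples. Each further point stays in the hull with probability at most $(t/t')^{\gamma p}=2^{-\Omega(p)}$. There are only $2^{o(p)}$ such points, so with probability $1-o(1)$ none stays. The retained samples are independent with law $\nu$. We have proved:

**Theorem 5.2.** *For every $\varepsilon\in(0,1/4)$ there is $\delta>0$ such that, uniformly over all $\nu$ with $\mathcal E(\nu)\le2^{\delta p}$, a family of $\lfloor(1-3\varepsilon)p\rfloor$ independent samples from $\nu$ is a simplex with probability $1-o(1)$.*

## 6. Shallow neural network solution

We first separate $X_+$ from $X_-$ by a linear combination of indicators of $(I+o(2^n))/n^2$ flats. We may assume that both sets are nonempty.

### 6.1. Choice of the combination

Fix $\varepsilon\in(0,1/40)$ and a small $\kappa>0$. Constants denoted by $C$ depend only on $\kappa$. Let $\Phi$ be the standard normal distribution function, and put
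$$\psi(t)=\ln\frac{1+\kappa}{\kappa+\Phi(t)} .$$
Then $0\le\psi\le-\ln\Phi$. The functions $\psi',\psi'',\psi''',t^2\psi'$ and $t^2\psi''$ are bounded. Since $\Phi''=-t\Phi'$,
$$\psi''=(\psi')^2-t\psi',\qquad\text{and hence}\qquad|\psi''|\le C|\psi'|^{1/2}.\tag{5}$$

Let $f=\pm1$ on $X_\pm$. For $F:Q_n\to\mathbb R$, let $c(F)$ be the least number of flats whose indicators span a space containing $F$. Put
$$\mathcal L(F)=\sum_{x\in X}\psi(f(x)F(x)),\qquad\Pi=(1-18\varepsilon)\,n^2\ln2 .$$
Choose $F$ for which $\mathcal L(F)+\Pi\,c(F)$ is within $1$ of its infimum.

The constant function $b$ with $\Phi(b)=|X_+|/|X|$ uses one flat and has loss at most $I\ln2+O(n)$. So, for large $n$,
$$c(F)\le\frac{I+O(n^2)}{(1-18\varepsilon)n^2},\qquad\mathcal L(F)\le2^n.\tag{6}$$
It remains to show that $F$ makes few errors.

On $X$ define $D=-f\psi'(fF)$ and $S=\psi''(fF)$, and set both to zero outside $X$. For a flat $H$ and a real $\theta$, Taylor's formula and the choice of $F$ give
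$$\theta\sum_HD-\frac{\theta^2}2\sum_HS-C|\theta|^3|H|\ \le\ \mathcal L(F)-\mathcal L(F+\theta1_H)\ \le\ \Pi+1.\tag{7}$$
Using the first-order expansion instead, with remainder $C\theta^2|H|$, and optimizing $\theta$, we get
$$\Big|\sum_HD\Big|\le Cn\sqrt{|H|}\qquad\text{for every flat }H.\tag{8}$$

Rescaling $F$ needs no new flats. By (5), the derivative of $\mathcal L(\lambda F)$ at $\lambda=1$ is $\sum(D^2-S)$. Its second derivative near $\lambda=1$ is at most $C2^n$ in absolute value. Taking $\lambda=1\pm2^{-n/2}$ gives
$$\mathbb E\,S=\mathbb E\,D^2+o(1).\tag{9}$$

### 6.2. Regularity of the gradient

Write $x=(u,v,y)$, with $u,v\in Q_a$ and $y\in Q_p$, where $a=\lfloor\varepsilon n\rfloor$ and $p=n-2a$. Write $D_y(u,v)=D(u,v,y)$, and define $S_y$ likewise. For a function $W$ on $Q_a\times Q_a$, the cut norm [12] is
$$\|W\|_\square=\max_{U,V\subset Q_a}|\mathbb E\,W1_{U\times V}|.$$

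**Lemma 6.1.** *Fix $\eta>0$ and let $n$ be large. For every $g:Q_a\times Q_a\to[-1,1]$, at most $2^{\varepsilon p/2}$ points $y$ satisfy $\|gD_y\|_\square>\eta$.*

*Proof.* Suppose there are more. Approximate $g$ uniformly by a function with a bounded number of values. By the pigeonhole principle, there are a level set $G$, a sign and a constant $\eta'>0$ with the following property. For a constant fraction of these $y$, some rectangle $R_y$ satisfies $\pm\mathbb E\,D_y1_G1_{R_y}\ge\eta'$.

Put $k=\lceil n^{2/3}\rceil$. Apply Lemma 4.3 repeatedly, passing to subfamilies. This partitions $G$, apart from a set of arbitrarily small constant density, into products $U\times V$ of simplices with $|U|=|V|=k$.

There are at most $4^a/k^2$ such products. So for one of them the quantity
$$\pm\sum_{(U\times V)\cap R_y}D_y$$
has average at least $\eta'k^2/2$ over our points $y$. It is at most $Ck^2$, so it is at least $\eta'k^2/4$ for a constant fraction of them.

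The intersection $(U\times V)\cap R_y=U'\times V'$ takes at most $4^k=2^{o(p)}$ values. Hence at least $2^{\varepsilon p/3}$ of the remaining points share one value. By Lemma 4.2 they contain a simplex $B$ of size $\Omega(n)$.

The flat $H=U'\times V'\times B$ has $|H|\le k^2|B|$ and $|\sum_HD|\ge\eta'k^2|B|/4$. By (8), $k^2|B|=O(n^2)$. This contradicts $k^2|B|=\Omega(n^{7/3})$. ∎

### 6.3. The gradient is small

We claim that $\mathbb E D^2\to0$ as $n\to\infty$, uniformly in $X_\pm$. Suppose instead that $\mathbb ED^2$ stays above a positive constant along a sequence of instances. We construct a flat that violates (7).

**A set of comparable points $y$.** By (9), the bounded quantity $(1+\varepsilon)\mathbb ED_y^2-\mathbb ES_y$ exceeds a positive constant for a positive fraction of the points $y$. By (5), $\mathbb ED_y^2$ is bounded away from zero for these points. After passing to a subsequence, there are a constant $\sigma>0$ and a set $Y\subset Q_p$, of density bounded away from zero, on which
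$$\sigma^2\le\mathbb ED_y^2\le(1+\varepsilon)\sigma^2,\qquad\mathbb ES_y\le(1+\varepsilon)^2\sigma^2.\tag{10}$$

We now choose three constants, in this order.

1. Choose $\theta\in(0,1)$ so that $\theta|D|\le1/2$ and $C\theta\le\varepsilon\sigma^2/4$, for the constants $C$ in (7) and in the expansions below.
2. Choose an integer $q$ so that $2n/(q\theta^2\sigma^2)\le\gamma_0a$ for large $n$.
3. Choose $\eta>0$ sufficiently small in terms of all previous constants.

Constants $C_q$ may depend on $\kappa$ and $q$, but not on $\eta$.

By Lemma 6.1 with $g=1$, we may assume that $\|D_y\|_\square\le\eta$ on $Y$. Apply the lemma also with $g$ proportional to $D_y$. It shows that each $y\in Y$ has at most $2^{\varepsilon p/2}$ *exceptional partners* $y'\in Y$, namely those with $\|D_yD_{y'}\|_\square>C\eta$.

**Random blocks.** A *block* consists of points $u_1,\dots,u_q,v_1,\dots,v_q$ of $Q_a$. Initially they are independent and uniform. Its weight for $y$ is
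$$\rho_y=\prod_{i,j\le q}\big(1+\theta D_y(u_i,v_j)\big).$$

In an expectation of such a product, a factor can be replaced by $1$ at a cost of $C_q$ times its cut distance from $1$. Indeed, fix all variables except that factor's $u_i$ and $v_j$. The other factors then form a bounded function of $u_i$ times a bounded function of $v_j$.

Replacing factors one at a time gives, for $y,y'\in Y$ and bounded $\varphi$,
$$
\begin{aligned}
\mathbb E\,\rho_y\varphi(u_i,v_j)&=\mathbb E\,(1+\theta D_y)\varphi\pm C_q\eta\|\varphi\|_\infty,\\
\mathbb E\rho_y&=1\pm C_q\eta,\\
\mathbb E\rho_y\rho_{y'}&\le1+C_q\eta\quad\text{if $y'$ is not exceptional for $y$.}
\end{aligned}\tag{11}
$$

Take $J$ independent blocks, where $J$ is the largest integer for which $s=Jq^2$ satisfies
$$s\,\theta^2\sigma^2/2\le(1-4\varepsilon)\,p\ln2.\tag{12}$$
Then $Jq\le\gamma_0a$. Let $U_j$ and $V_j$ be the two point families of block $j$, and put
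$$\Gamma=\bigcup_{j\le J}U_j\times V_j,\qquad L_y=\prod_{\text{blocks}}\frac{\rho_y}{\mathbb E\rho_y}.$$
Let $\Pr_y$ be the law with density $L_y$. The blocks are still independent under this law.

**The set $\Gamma$ is a flat.** Under $\Pr_y$, each point has density at most $3^{q^2}$ conditionally on all the others. So Lemma 4.1 applies with $\delta=1/25$. With probability $1-o(1)$, all the $u$-points together form a simplex, and so do all the $v$-points.

In that case $\Gamma$ is a flat of size $s$. A cube point in its affine hull lies in some $U_j\times V_{j'}$. There are affine functions $\alpha,\beta$ with $\alpha=j$ on $U_j$ and $\beta=j$ on $V_j$ for all $j$. The function $\alpha(u)-\beta(v)$ vanishes on $\Gamma$, and hence on its hull, so $j=j'$.

**Typical values.** By (10),
$$
\begin{aligned}
\mathbb E(1+\theta D_y)D_y&\ge\theta\sigma^2-\eta,\\
\mathbb E(1+\theta D_y)S_y&\le(1+\varepsilon)^2\sigma^2+C\theta,\\
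\mathbb E(1+\theta D_y)\ln(1+\theta D_y)&\le\eta+(1+\varepsilon)\theta^2\sigma^2/2+C\theta^3 .
\end{aligned}
$$
Use (11) and apply Chebyshev's inequality to the independent blocks. For small $\eta$, with $\Pr_y$-probability $1-o(1)$,
$$\sum_\Gamma D_y\ge(1-\varepsilon)s\theta\sigma^2,\qquad\sum_\Gamma S_y\le(1+3\varepsilon)s\sigma^2,\qquad L_y\le2^{(1-2\varepsilon)p}.\tag{13}$$
The last bound follows from $\ln L_y\le(1+2\varepsilon)s\theta^2\sigma^2/2$ and (12).

Set $W_y=L_y$ if $\Gamma$ is a flat of size $s$ and (13) holds, and set $W_y=0$ otherwise. Under the original uniform law of the blocks, $1/2\le\mathbb EW_y\le1$.

**One choice of blocks serves many points $y$.** With $K$ as in Section 5, put
$$Z=\sum_{y\in Y}W_y,\qquad T=\sum_{y,y'\in Y}W_yW_{y'}K(y,y').$$
For non-exceptional pairs, (11) gives $\mathbb EW_yW_{y'}\le e^{C_q\eta n}$, and we use $\sum_{y'\in Q_p}K(y,y')=2^p$. For exceptional pairs, (13) gives $\mathbb EW_yW_{y'}\le2^{(1-2\varepsilon)p}$, and we use $K\le e^{\varepsilon p}\le2^{3\varepsilon p/2}$. Therefore
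$$\mathbb ET\le e^{C_q\eta n}|Y|2^p+|Y|\,2^{\varepsilon p/2}\,2^{(1-2\varepsilon)p}\,2^{3\varepsilon p/2}\le2e^{C_q\eta n}|Y|2^p .$$

The Cauchy–Schwarz inequality gives $(\mathbb EZ)^2\le\mathbb E[Z^2/T;\,Z>0]\cdot\mathbb ET$. So some choice of the blocks has $Z>0$ and
$$T/Z^2\le8e^{C_q\eta n}\,2^p/|Y| .$$
The left side is $\mathcal E(\nu)$ for the distribution $\nu(y)=W_y/Z$. For small $\eta$ and large $n$, Theorem 5.2 applies. The support of $\nu$ therefore contains a simplex $B$ of size $t=\lfloor(1-3\varepsilon)p\rfloor$.

**The contradiction.** The set $H=\Gamma\times B$ is a flat, and (13) holds for every $y\in B$. The left side of (7) is at least
$$ts\,\frac{\theta^2\sigma^2}{2}\Big(2(1-\varepsilon)-(1+3\varepsilon)-\frac\varepsilon2\Big)\ge(1-6\varepsilon)(1-3\varepsilon)(1-4\varepsilon)\,p^2\ln2-O(n).$$
Since $p\ge(1-2\varepsilon)n$, this is at least $(1-17\varepsilon)n^2\ln2-O(n)$. It exceeds $\Pi+1$, contrary to (7). The claim is proved.

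### 6.4. Correction of the errors

Let $t_0<0$ satisfy $\Phi(t_0)=\kappa$, and consider the points of $X$ with $fF\le0$.

Those with $fF\le t_0$ each have loss at least $\ln(1/(2\kappa))$. By (6), there are at most $2^n/\ln(1/(2\kappa))$ of them. Those with $t_0<fF\le0$ have $|D|$ bounded away from zero. By Section 6.3, there are $o(2^n)$ of them.

So the errors have density at most $\alpha=2/\ln(1/(2\kappa))$ for large $n$. Use Theorem 4.4 to partition the errors in $X_+$ and the errors in $X_-$ into flats. Add these flats to $F$ with large positive and large negative coefficients, respectively. The result separates $X_+$ from $X_-$.

Combine this with (6), and let $n\to\infty$ and then $\varepsilon,\kappa\to0$. We obtain a separating combination of $(I+o(2^n))/n^2$ flats, uniformly in $X_\pm$.

Finally, put $k=\lceil3\log n\rceil$. Apply this result separately in each of the $2^k$ subcubes obtained by fixing the first $k$ coordinates. The values of $I$ for the subcubes sum to at most $I$, because the product of their binomial coefficients is at most $\binom{|X|}{|X_+|}$. By Theorem 3.1, the number of hidden neurons is at most
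$$\frac{I+o(2^n)}{(n-k)^2}+2^{n-k+1}=\frac{I+o(2^n)}{n^2}.$$
This proves our main result.

**Theorem 6.2.** *Any two disjoint sets $X_+,X_-\subset Q_n$ are separated by an elementary perceptron, and also by a ReLU network with one hidden layer, having at most*
$$\frac1{n^2}\left(\log\binom{|X_+|+|X_-|}{|X_+|}+o(2^n)\right)$$
*hidden neurons. The error term is uniform in $X_+$ and $X_-$.*

Theorem 1.1 follows from $I\le2^n$ and from Theorem 2.1 with $X=Q_n$ and $|X_+|=2^{n-1}$.

## 7. Conclusion and outlook

- Rosenblatt's first theorem holds with $(1+o(1))2^n/n^2$ hidden neurons, and the constant $1$ is optimal. The same is true for ReLU neurons.
- On every training set of positive density, with fixed positive class proportions, the hardest labelling costs asymptotically as much as a random one. Both cost one neuron per $n^2$ bits.

Together with Lupanov's theorem [6], this gives the worst-case saving from depth, including its constant. Let $m_{\rm shallow}$ and $m_{\rm deep}$ be the numbers of threshold neurons needed to realize every classification with one hidden layer and with unrestricted depth. Then
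$$m_{\rm shallow}\sim\frac{m_{\rm deep}^2}{4n}.$$

Zuev [13] deduced from Odlyzko's theorem that a single neuron realizes $2^{(1-o(1))n^2}$ Boolean functions; for the current sharp count, see Xie [14]. Baum [15] stored about $n$ points in general position per hidden neuron. Baldi and Vershynin [16] estimated how many functions a layered network realizes. Theorem 6.2 shows that the full capacity of each neuron can be used on a prescribed classification, even when the network is large enough to be universal.

Several ideas in the proof come from elsewhere. Adding the component best correlated with the gradient of a loss is the idea of boosting [17] and of greedy compression by sparse regression codes [18]. The estimates (11) are the usual counting lemma for the cut norm. The extremal sublattice in Lemma 5.1 belongs to the canonical filtration used in [11].

Our result is an existence theorem and gives no efficient training algorithm. Its lower bound comes from counting, so it says nothing about a specific task such as the travel maze of [2].

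Three questions remain open. Is there an analogous formula for arbitrary sparse training sets, where our error term dominates? What is the leading constant for exactly two hidden layers? Our construction uses coefficients of both signs; is the constant still $1$ for exact covers by hyperplanes [4], where cancellation is forbidden?
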